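# Compound and arbitrarily varying quantum channels above capacity: exact strong converse exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, at every rate, the exponent with which the optimal probability of correct decoding decays on finite-dimensional compound and arbitrarily varying quantum channels. Under the average error criterion it equals the exponent of the worst memoryless channel available to an unconstrained jammer, even if the jammer may use entangled states. One sequence of deterministic codes attains it for all channels with given input and output systems, symmetrizable or not. For classical inputs the formula is single-letter. For classical inputs we also obtain a single-letter exponent under the maximal error criterion. Finally, we find the average error exponent for a classical jammer with finitely many states and a cost constraint, where memoryless jamming can be strictly suboptimal. The main tool is a robustification theorem for exponentially small success probabilities, which we derive from Gelfand's spectral radius formula.

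## 1 Introduction

A code that must work without exact knowledge of the channel is judged by its worst case. There are two standard models of this situation. In a compound channel, one unknown memoryless channel acts throughout the transmission. In an arbitrarily varying channel, a jammer selects the channel anew for each letter. For classical input and quantum output (cq-channels), the capacities were found in [9] and [4], respectively.

Bjelaković, Boche, Janßen and Nötzel [10] derived both results from one construction. They prove the coding theorem

$$\overline C_C(\mathcal W)=\max_p\inf_{W\in\mathcal W}\chi(p,W) \tag{1}$$

for a compound cq-channel $\mathcal W$ under the average error criterion, with a weak converse. They deduce that the random code capacity of an arbitrarily varying cq-channel (AVcqC) is the compound capacity of its convex hull, with a strong converse, and that the deterministic capacity is either this number or zero. They also decide when the capacity under the maximal error criterion is positive. Another proof of (1) is given in [23], and jammers with entangled inputs are treated in [12, 13].

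These theorems locate thresholds. Here we ask how fast the best possible success probability decays at a given rate. For one known channel this *strong converse exponent* was found by Arimoto [7] and Dueck and Körner [16] in the classical case, by Mosonyi and Ogawa [24, 25] for cq-channels, and by Li and Yao [22] with entanglement assistance. Applying their results to the worst memoryless channel gives an upper bound on the success probability under channel uncertainty. To our knowledge, matching codes have not been constructed for the models of [10]. Related questions on testing composite or adversarial hypotheses are studied in [17, 18, 26].

We obtain the following results. First, under the average error criterion and without constraints, the memoryless bound is exact at every rate. This holds for compound channels, for AVcqCs, for entangled jammers and for quantum inputs. Thus the identity between an AVcqC and its convex hull extends from the capacity to the whole exponent function. There is no dichotomy for the exponent: deterministic codes always attain it, and they can be chosen independently of the channel. Below capacity, by contrast, universal codes exist [21] but can lose reliability [31].

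Second, we give a single-letter formula for the exponent of deterministic codes under the maximal error criterion, for classical inputs. The corresponding capacity problem contains Shannon's zero-error problem [1].

Third, we determine the average error exponent for a classical jammer with a cost constraint. Memoryless jamming is no longer optimal in general, and a relative entropy term enters the formula.

The usual passage from compound to arbitrarily varying channels does not apply to these questions. Ahlswede's robustification [3] and the post-selection technique [15] bound a permutation-invariant state from *above* by a multiple of a mixture of tensor powers. This controls small error probabilities, but not small success probabilities. For example, the permutation-invariant operator $|0\rangle\langle0|^{\otimes n}+|1\rangle\langle1|^{\otimes n}$ has expectation at least $2^{1-n}$ in every tensor power of a qubit state, yet it has a kernel for $n\ge2$. We therefore work with all codes of all lengths at once. They define a commutative Banach algebra whose characters come from memoryless jamming strategies. This use of submultiplicative norms on graded algebras is inspired by extension theorems in geometry, see [19, 20].

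All systems are finite-dimensional. We make no claim about the complexity of the codes or about error exponents below capacity.

## 2 Notation and Conventions

We write $\mathcal S(\mathcal H)$ for the states on a Hilbert space $\mathcal H$, $\mathfrak P(\mathbf X)$ for the distributions on a finite set $\mathbf X$, and $CQ(\mathbf X,\mathcal H)$ for the maps $\mathbf X\to\mathcal S(\mathcal H)$. Inner products are antilinear in the first argument. The smallest eigenvalue of $F$ is $\lambda_{\min}(F)$. A scalar in an operator inequality stands for a multiple of the identity. The logarithm $\log$ has base two. A permutation $\pi$ acts on words and, unitarily, on tensor powers.

The set of words of length $n$ and type $Q$ is $[Q]$. We use the standard estimates

$$|[Q]|\le 2^{nH(Q)},\qquad q^{n}([Q])\ge (n+1)^{-|\mathbf X|}\,2^{-nD(Q\|q)} .$$

There are at most $(n+1)^{|\mathbf X|}$ types.

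The Holevo information is denoted by $\chi(p,W)$. For $\alpha>1$ and invertible $\sigma$, the sandwiched Rényi divergence is

$$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .$$

It is additive, obeys data processing, is nonincreasing in $\sigma$ for the operator order, and decreases to the relative entropy as $\alpha\downarrow1$; see [29]. With infima over invertible states, put

$$\chi_\alpha(W)=\inf_\sigma\max_xD_\alpha(W(x)\|\sigma),\qquad 
\chi_\alpha(p,W)=\inf_\sigma\sum_xp(x)D_\alpha(W(x)\|\sigma).$$

As $\alpha\downarrow1$, these decrease to $\max_p\chi(p,W)$ and $\chi(p,W)$, respectively.

## 3 Definitions

### 3.1 Compound and arbitrarily varying channels

A *jammed channel* is a completely positive trace-preserving map $N$ from $\mathcal K\otimes\mathcal J$ to $\mathcal H$. The sender controls $\mathcal K$ and the jammer controls $\mathcal J$.

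The set $\Omega_n$ of admissible inputs is fixed in one of two ways. For *quantum inputs*, $\Omega_n=\mathcal S(\mathcal K^{\otimes n})$. For *classical inputs*, $\mathcal K=\mathbb C^{\mathbf X}$ and $\Omega_n=\mathbf X^n$, where words are identified with basis states. For $\omega\in\Omega_n$ and an operator $T$ on $\mathcal H^{\otimes n}$, define the operator $N[\omega,T]$ on $\mathcal J^{\otimes n}$ by

$$\operatorname{tr}\big(\sigma N[\omega,T]\big)=\operatorname{tr}\big(T\,N^{\otimes n}(\omega\otimes\sigma)\big)\quad\text{for all }\sigma .$$

It is linear in $\omega\otimes T$, and $0\le T\le1$ implies $0\le N[\omega,T]\le1$.

A *family* $\mathfrak I$ is a nonempty closed set of jammed channels with common $\mathcal K,\mathcal J,\mathcal H$. The jammer chooses $N\in\mathfrak I$ and an arbitrary state on $\mathcal J^{\otimes n}$. Closedness is no restriction, since success probabilities are continuous in $N$ at each length. The memoryless channels available to the jammer form the compact set

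$$\mathcal M(\mathfrak I)=\{N_\rho:N\in\mathfrak I,\ \rho\in\mathcal S(\mathcal J)\},\qquad N_\rho=N(\,\cdot\otimes\rho).$$

For classical inputs we regard them as cq-channels, and we also need the larger set

$$\mathcal M'(\mathfrak I)=\{x\mapsto N(|x\rangle\langle x|\otimes\rho_x):N\in\mathfrak I,\ \rho_x\in\mathcal S(\mathcal J)\text{ for }x\in\mathbf X\}.$$

Compound channels are the case $\mathcal J=\mathbb C$. An AVcqC $\mathcal A=\{A_s\}_{s\in\mathbf S}$ with finite $\mathbf S$ is the single jammed channel that measures $\mathcal J=\mathbb C^{\mathbf S}$ in its standard basis and applies $A_s$ on outcome $s$. In that case $\mathcal M=\operatorname{conv}(\mathcal A)$, and $\mathcal M'$ consists of all $W$ with $W(x)\in\operatorname{conv}\{A_s(x)\}_{s\in\mathbf S}$ for each $x$.

### 3.2 Codes and exponents

An $(n,M)$*-code* is a collection $\mathcal C=(\omega_m,D_m)_{m=1}^M$ with $\omega_m\in\Omega_n$, $D_m\ge0$ and $\sum_mD_m\le1$. As in [10], the decoder is an arbitrary measurement and codewords may repeat. The success probabilities under the average and the maximal error criterion are

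$$\bar s(\mathcal C,\mathfrak I)=\min_{N\in\mathfrak I}\lambda_{\min}\Big(\frac1M\sum_mN[\omega_m,D_m]\Big),\qquad 
s(\mathcal C,\mathfrak I)=\min_{N\in\mathfrak I}\min_m\lambda_{\min}\big(N[\omega_m,D_m]\big).$$

A *random code* is a finitely supported distribution on $(n,M)$-codes. Its value $\bar s$ is defined with the expectation inside $\lambda_{\min}$. General distributions give nothing more, because only the mean of $\sum_m\omega_m\otimes D_m$ matters.

Throughout, $R>0$ and $M_n=\lceil2^{nR}\rceil$. Let $\overline S^{\,d}_n(R,\mathfrak I)$ and $\overline S^{\,r}_n(R,\mathfrak I)$ be the suprema of $\bar s$ over deterministic and random $(n,M_n)$-codes. Let $S_n^d(R,\mathfrak I)$ be the supremum of $s$ over deterministic $(n,M_n)$-codes.

For one memoryless channel $\Phi$, write $\overline S_n(R,\Phi)$ for the optimal average success probability. This sequence is supermultiplicative: take the product of two codes and delete its worst messages. Hence

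$$E(R,\Phi):=\lim_n-\frac1n\log\overline S_n(R,\Phi)=\inf_n-\frac1n\log\overline S_n(R,\Phi) \tag{2}$$

exists and is upper semicontinuous in $\Phi$. For a cq-channel we also define

$$E(R,p,W)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(R-\chi_\alpha(p,W)\big).$$

We use the following results about a single known channel.

**Theorem A (Mosonyi and Ogawa [24, 25]).** *Let $W\in CQ(\mathbf X,\mathcal H)$.*

*(a) $E(R,W)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(R-\chi_\alpha(W)\big)$.*

*(b) For $p\in\mathfrak P(\mathbf X)$ and $\delta>0$ there are $(n,M'_n)$-codes whose codewords have a common type $p_n\to p$, such that $\liminf\frac1n\log M_n'\ge R$ and their average success probabilities $s_n$ satisfy $\limsup-\frac1n\log s_n\le E(R,p,W)+\delta$.*

The converse to (b) holds at each length. If all codewords of an $(n,M)$-code have type $p$, its average success probability $s$ on $W$ satisfies

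$$s\le\big(2^{n\chi_\alpha(p,W)}/M\big)^{(\alpha-1)/\alpha}\qquad(\alpha>1). \tag{3}$$

This is the standard data processing argument [25, 32]. The test $\bigoplus_mD_m$ accepts $\frac1M\bigoplus_mW^{\otimes n}(\omega_m)$ with probability $s$, and it accepts $\frac1M\bigoplus_m\sigma^{\otimes n}$ with probability at most $1/M$. The divergence of these two states is $n\sum_xp(x)D_\alpha(W(x)\|\sigma)$.

## 4 Main Results

The principal result concerns the average error criterion.

**Theorem 1 (Average error).** *Fix a classical or quantum input system, an output space $\mathcal H$ and a rate $R>0$. There are deterministic $(n,M_n)$-codes $\mathcal C_n$ and a constant $c$, depending on these data only, with the following property. For every finite-dimensional $\mathcal J$ and every family $\mathfrak I$,*

$$\lim_n\frac{-\log\bar s(\mathcal C_n,\mathfrak I)}n=\lim_n\frac{-\log\overline S^{\,d}_n(R,\mathfrak I)}n=\lim_n\frac{-\log\overline S^{\,r}_n(R,\mathfrak I)}n=\max_{\Phi\in\mathcal M(\mathfrak I)}E(R,\Phi).$$

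*Moreover, $\bar s(\mathcal C_n,\mathfrak I)\ge n^{-c}\,\overline S^{\,r}_n(R,\mathfrak I)$ for all $n\ge\max\{2,\dim\mathcal J\}$.*

Together with Theorem A(a), this gives a single-letter formula.

**Corollary 1.** *For classical inputs, the exponent in Theorem 1 equals*

$$\sup_{\alpha>1}\frac{\alpha-1}\alpha\Big(R-\inf_{W\in\mathcal M(\mathfrak I)}\chi_\alpha(W)\Big).$$

*It is positive exactly when $R>\min_{W\in\mathcal M(\mathfrak I)}\max_p\chi(p,W)$. In particular, an AVcqC $\mathcal A$ and the compound channel $\operatorname{conv}(\mathcal A)$ have the same exponent at every rate, with deterministic as well as random codes.*

For an AVcqC, the minimax theorem identifies this threshold with the random code capacity. Corollary 1 therefore contains the strong converse [10, Theorem 3] and gives its exact speed.

**Theorem 2 (Maximal error).** *For classical inputs, every family $\mathfrak I$ and every $R>0$,*

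$$\lim_n-\frac1n\log S^d_n(R,\mathfrak I)=\min_{p\in\mathfrak P(\mathbf X)}\ \sup_{W\in\mathcal M'(\mathfrak I)}E(R,p,W).$$

*This exponent is positive exactly when $R>\max_p\min_{W\in\mathcal M'(\mathfrak I)}\chi(p,W)$.*

For a compound cq-channel this threshold is the capacity (1). For an AVcqC it is the expression that appears in [11] for random codes against a jammer who knows the codeword.

Next let $\{A_s\}_{s\in\mathbf S}$ be a finite set of channels with classical or quantum input, and put $A_q=\sum_sq(s)A_s$. Let $g:\mathbf S\to\mathbb R$ and $\Lambda\ge\min_sg(s)$. The *constrained jammer* may use only sequences with $\sum_ig(s_i)\le n\Lambda$.

**Theorem 3 (Constrained jammer).** *Against this jammer, the optimal average success probability of $(n,M_n)$-codes, deterministic or random, has exponent*

$$\sup_{q\in\mathfrak P(\mathbf S)}\Big[E(R,A_q)-\min_{Q:\ \sum_sQ(s)g(s)\le\Lambda}D(Q\|q)\Big].$$

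*The codes $\mathcal C_n$ of Theorem 1 attain it.*

For a compound cq-channel, the threshold in Corollary 1 may exceed the capacity (1). The range between them is described by the capacities $\overline C_C(\mathcal W,\lambda)$ for asymptotic average error at most $\lambda$. For completeness we record their values, adapting the idea of Ahlswede and Wolfowitz [6] for finite classical compound channels. Let $\Gamma(\lambda)$ be the supremum of those $R\ge0$ for which some finitely supported distribution $\mu$ on $\mathfrak P(\mathbf X)$ satisfies

$$\mu\{p:\chi(p,W)<R\}\le\lambda\quad\text{for all }W\in\mathcal W .$$

**Proposition 1.** *For every nonempty $\mathcal W\subset CQ(\mathbf X,\mathcal H)$ and $\lambda\in[0,1)$,*

$$\Gamma(\lambda)\le\overline C_C(\mathcal W,\lambda)\le\lim_{\lambda'\downarrow\lambda}\Gamma(\lambda').$$

*The two bounds agree at $\lambda=0$ and at all but countably many other $\lambda$.*

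## 5 Compound channels

We first relax codes to objects that can be mixed and multiplied freely. Lemmas 1 and 2 then yield one deterministic code that is within a polynomial factor of every such object (Lemma 3). A compactness argument reduces a family to its individual members (Lemma 4), which settles Theorem 1 for compound channels. The lemmas allow a jammer, since they are needed again in Section 6.

An *$n$-ensemble* is a finitely supported random pair $(\omega,T)$ with

$$\omega\in\Omega_n,\qquad0\le T\le1,\qquad\mathbb E\,T\le2^{-nR}.$$

Mixtures, permutations and independent tensor products of ensembles are ensembles. Any fixed input together with $T=2^{-nR}$ is an ensemble, which we call trivial. Choosing a uniformly random message in a random $(n,M_n)$-code also gives an ensemble. Thus the numbers

$$b_n(N)=\sup\big\{\lambda_{\min}(\mathbb E\,N[\omega,T]):(\omega,T)\text{ an $n$-ensemble}\big\}$$

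satisfy

$$b_{n+m}(N)\ge b_n(N)b_m(N),\qquad b_n(N)\ge2^{-nR},\qquad\inf_{N\in\mathfrak I}b_n(N)\ge\overline S^{\,r}_n(R,\mathfrak I). \tag{4}$$

An ensemble is *symmetric* if its law is invariant under simultaneous permutation of the tensor factors of $\omega$ and $T$. Since $\lambda_{\min}$ is concave, symmetric ensembles suffice in the definition of $b_n$.

The first lemma is a form of Auerbach's lemma, also known as the existence of barycentric spanners [8].

**Lemma 1.** *Let $\mathcal G$ be a bounded set that spans a real vector space of dimension $r\ge1$. There are $G_1,\dots,G_r\in\mathcal G$ such that every $G\in\mathcal G$ equals $\sum_it_iG_i$ with $|t_i|\le2$.*

*Proof.* Choose the $G_i$ so that $|\det(G_1,\dots,G_r)|$ is at least half its supremum over $\mathcal G^r$, and apply Cramer's rule. ∎

The second is a variant of the operator Chernoff bound [5, 30].

**Lemma 2.** *Let $Y_1,\dots,Y_M$ be independent random operators on a space of dimension $d$, with $0\le Y_m\le1$ and common mean $Y$. For $t>0$, each of the inequalities*

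$$\sum_mY_m\le2MY+t,\qquad\sum_mY_m\ge\tfrac12MY-t$$

*fails with probability at most $de^{-t}$.*

*Proof.* For independent Hermitian $X_m$ and fixed Hermitian $B$, repeated use of [30, Corollary 3.3] gives

$$\mathbb E\operatorname{tr}e^{B+\sum_mX_m}\le\operatorname{tr}e^{B+\sum_m\ln\mathbb Ee^{X_m}} .$$

Convexity gives $e^{\theta Y_m}\le1+(e^\theta-1)Y_m$ for real $\theta$, so $\ln\mathbb Ee^{\theta Y_m}\le(e^\theta-1)Y$. Consequently

$$\mathbb E\operatorname{tr}e^{\theta\sum_mY_m-(e^\theta-1)MY}\le d .$$

Apply Markov's inequality with $\theta=\pm1$, and use $e-1\le2$ and $1-e^{-1}\ge\frac12$. ∎

We now sample a code from an ensemble. Multiplicative rounding of relaxed codes was used for a single channel in [27]. Operator tail bounds on the jammer's system were used in [12] to extend Ahlswede's elimination technique [2].

**Lemma 3.** *There are a constant $c$ and deterministic $(n,M_n)$-codes $\mathcal C_n=(\omega_m,D_m)_m$, $n\ge2$, depending only on the input system, $\mathcal H$ and $R$, such that*

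$$\frac1{M_n}\sum_mN[\omega_m,D_m]\ \ge\ n^{-c}\,\mathbb E\,N[\omega,T] \tag{5}$$

*for every jammed channel $N$ with $\dim\mathcal J\le n$ and every symmetric $n$-ensemble $(\omega,T)$.*

*Proof.* Put $M=M_n$ and $d=\dim\mathcal K\cdot\dim\mathcal H$. For symmetric ensembles, the operators $\mathbb E\,\omega\otimes T$ are Hermitian and permutation invariant. They therefore span a real space of dimension $r\le(n+1)^{d^2}$. Select $r$ ensembles by Lemma 1 and let $(\omega^*,T^*)$ be their uniform mixture. Write $F(N)=\mathbb E\,N[\omega^*,T^*]$. Each selected ensemble gives a positive operator on $\mathcal J^{\otimes n}$. By linearity, every symmetric ensemble thus satisfies

$$\mathbb E\,N[\omega,T]\le2rF(N)\quad\text{for all }N. \tag{6}$$

For each $j\le n$, choose a $1/(nM)$-net in diamond norm of the jammed channels with $\mathcal J=\mathbb C^j$. By the usual volume estimate it needs at most $(3nM)^{(jd)^2}$ elements. The logarithm of the total number of net points is $O(n^3)$.

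Draw independent copies $(\omega_m,T_m)_{m=1}^M$ of $(\omega^*,T^*)$. Apply the first inequality of Lemma 2 to the $T_m$, noting that $M\,\mathbb E\,T^*\le2$. Apply the second to the operators $N[\omega_m,T_m]$ for each net point $N$; these act in dimension at most $n^n$. For some $t=O(n^3)$, a union bound gives a realization with

$$\sum_mT_m\le4+t,\qquad\sum_mN[\omega_m,T_m]\ge\tfrac12MF(N)-t$$

for all net points. Replacing an arbitrary $N$ by a nearest net point changes $N^{\otimes n}$ by at most $1/M$ in diamond norm. It therefore changes each $N[\omega,T]$ with $0\le T\le 1$ by at most $1/M$ in operator norm. With $L=t+4$ we obtain, for all $N$ with $\dim\mathcal J\le n$,

$$\sum_mT_m\le L,\qquad\sum_mN[\omega_m,T_m]\ge\tfrac12MF(N)-L .$$

Set $D_m=\frac{T_m}{2L}+\frac1{2M}$. Then $\sum_mD_m\le1$, and

$$\frac1M\sum_mN[\omega_m,D_m]\ge\frac{\frac12MF(N)-L}{2LM}+\frac1{2M}=\frac{F(N)}{4L}.$$

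By (6), inequality (5) holds for any $c$ with $8rL\le n^c$ for all $n\ge2$. ∎

For $n\ge\max\{2,\dim\mathcal J\}$, Lemma 3 and (4) give

$$\bar s(\mathcal C_n,\mathfrak I)\ge n^{-c}\inf_{N\in\mathfrak I}b_n(N)\ge n^{-c}\,\overline S^{\,r}_n(R,\mathfrak I). \tag{7}$$

This is the last assertion of Theorem 1.

**Lemma 4.** *Put $E^*=\max_{\Phi\in\mathcal M(\mathfrak I)}E(R,\Phi)$. Theorem 1 holds for $\mathfrak I$ provided that*

$$\inf_k-\frac1k\log b_k(N)\le E^*\quad\text{for every }N\in\mathfrak I. \tag{8}$$

*Proof.* The jammer may use a tensor power $\rho^{\otimes n}$. By (2),

$$\bar s(\mathcal C_n,\mathfrak I)\le\overline S^{\,d}_n(R,\mathfrak I)\le\overline S^{\,r}_n(R,\mathfrak I)\le2^{-nE^*}.$$

For the reverse bound, fix $\delta>0$. For each $N$, (8) gives a length $k$ and a $k$-ensemble with $\lambda_{\min}(\mathbb E\,N[\omega,T])>2^{-k(E^*+\delta)}$. The same ensemble satisfies this inequality for all $N'$ in a neighbourhood of $N$. For these $N'$, (4) gives

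$$b_n(N')\ge2^{-n(E^*+\delta)-kR}\quad\text{for all }n .$$

Finitely many such neighbourhoods cover $\mathfrak I$. By (7), $\limsup-\frac1n\log\bar s(\mathcal C_n,\mathfrak I)\le E^*+\delta$. ∎

*Proof of Theorem 1 for compound channels.* If $\mathcal J=\mathbb C$, then $b_k(N)\ge\overline S_k(R,N)$. Hence (8) follows from (2). ∎

*Proof of Proposition 1.* Let $R>0$ and $\mu=\sum_j\mu_j\delta_{p_j}$, with all $\mu_j>0$, be admissible in the definition of $\Gamma(\lambda)$. By concavity,

$$\chi\Big(\sum_j\mu_jp_j,W\Big)\ge(1-\lambda)R>0\quad\text{for all }W\in\mathcal W. \tag{9}$$

Formula (1) also holds for the maximal error criterion [9]. So the index $j$ can be sent over $\mathcal W$ in $\lceil\sqrt n\rceil$ letters with vanishing maximal error. Let $0<\delta<R$. After the prefix for $j$, use a code of length $n$ with $\lceil\mu_j2^{n(R-\delta)}\rceil$ messages and vanishing maximal error on $\{W\in\mathcal W:\chi(p_j,W)\ge R\}$. The union of these codes has average error at most $\lambda+o(1)$, uniformly on $\mathcal W$. This proves the lower bound.

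For the upper bound, fix $\delta>0$. The functions $\chi_\alpha(p,W)$ are upper semicontinuous on the compact set $\mathfrak P(\mathbf X)\times CQ(\mathbf X,\mathcal H)$, and they decrease to a continuous function. By Dini's theorem, some $\alpha>1$ satisfies $\chi_\alpha\le\chi+\delta$ everywhere. Put $\theta=(\alpha-1)/\alpha$.

Consider an $(n,M)$-code with $M\ge2^{n(R-\delta)}$ and average error at most $\lambda_n$ on $\mathcal W$. Let $\mu_n$ be the distribution of the type of a uniformly chosen codeword. By (3), the messages of a type $p$ with $\chi(p,W)<R-3\delta$ contribute at most

$$\mu_n(p)^{1-\theta}\big(2^{n\chi_\alpha(p,W)}/M\big)^\theta\le2^{-n\theta\delta}$$

to the average success probability on $W$. Hence, for all $W\in\mathcal W$,

$$\mu_n\{p:\chi(p,W)<R-3\delta\}\le\lambda_n+(n+1)^{|\mathbf X|}2^{-n\theta\delta}.$$

If $R$ is achievable with asymptotic error at most $\lambda$, this shows $R-3\delta\le\Gamma(\lambda')$ for every $\lambda'>\lambda$.

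Finally, $\Gamma$ is monotone, so it has at most countably many discontinuities. Point masses and (9) give $\overline C_C(\mathcal W)\le\Gamma(\lambda)\le\overline C_C(\mathcal W)/(1-\lambda)$, which settles $\lambda=0$. ∎

## 6 Arbitrarily varying channels

### 6.1 Robustification for small success probabilities

We state the robustification theorem for an adversary who chooses a classical label and a quantum state at each position. The label will be trivial in Theorem 1. It will be the input letter in Theorem 2 and the jammer's letter in Theorem 3.

Let $\mathbf Y$ be a finite set and $\mathcal J$ a finite-dimensional Hilbert space. An *array* of length $n$ is a collection $F=(F_{y^n})_{y^n\in\mathbf Y^n}$ of operators on $\mathcal J^{\otimes n}$ with $0\le F_{y^n}\le1$. Suppose that convex sets $\mathcal F_n$ of arrays, $n\ge1$, have the following properties.

1. If $F\in\mathcal F_n$ and $F'\in\mathcal F_m$, then $(F_{y^n}\otimes F'_{z^m})_{y^n,z^m}\in\mathcal F_{n+m}$.
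2. $\mathcal F_n$ is invariant under permutations, which act by $(\pi F)_{\pi y^n}=\pi F_{y^n}\pi^*$.
3. For some $\beta\in(0,1]$, there is $F\in\mathcal F_1$ with $F_y\ge\beta$ for all $y$.

For $q\in\mathfrak P(\mathbf Y)$ and states $\boldsymbol\rho=(\rho_y)_{y\in\mathbf Y}$ on $\mathcal J$, define the memoryless exponent

$$e(q,\boldsymbol\rho)=\inf_n-\frac1n\log\sup_{F\in\mathcal F_n}\sum_{y^n}q^n(y^n)\operatorname{tr}\big(F_{y^n}\,\rho_{y_1}\otimes\dots\otimes\rho_{y_n}\big).$$

It lies in $[0,-\log\beta]$. For a type $Q$ of length $n$, define the worst-case value

$$a_n(Q)=\sup_{F\in\mathcal F_n}\min_{y^n\in[Q]}\lambda_{\min}(F_{y^n}).$$

**Theorem 4 (Robustification).** *Assume properties 1–3. If types $Q_n$ converge to $Q\in\mathfrak P(\mathbf Y)$ along an infinite set of lengths $n$, then along this set*

$$\limsup_n-\frac1n\log a_n(Q_n)\le G(Q):=\sup_{q,\boldsymbol\rho}\big[e(q,\boldsymbol\rho)-D(Q\|q)\big].$$

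*Proof.* **Step 1: a norm on polynomials.** Let $V=\bigoplus_{y\in\mathbf Y}V_y$, where each $V_y$ is a copy of $\mathcal J\otimes\mathcal J$. The second factor will carry purifications. The space $V^{\otimes n}$ is a direct sum indexed by $\mathbf Y^n$, and an array $F$ acts on it as $\hat F=\bigoplus_{y^n}F_{y^n}\otimes1$.

For a complex homogeneous polynomial $f$ of degree $n\ge1$ on $V$, let $\|f\|$ be the infimum of $\sum_j\|\xi_j\|$ over all finite representations

$$f(v)=\sum_j\langle\xi_j,\hat F_j^{1/2}v^{\otimes n}\rangle,\qquad\xi_j\in V^{\otimes n},\quad F_j\in\mathcal F_n. \tag{10}$$

Homogeneity and the triangle inequality are immediate. Multiplying two representations and using property 1 gives $\|ff'\|\le\|f\|\|f'\|$. By property 3, a linear form satisfies

$$\|\langle u,\cdot\rangle\|\le\beta^{-1/2}\|u\|. \tag{11}$$

Hence $\|f\|$ is always finite. Since $|f(v)|\le\|f\|\|v\|^n$, it vanishes only for $f=0$.

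Give constants their absolute value, and give a general polynomial the sum of the norms of its homogeneous parts. The completion of the polynomial algebra is then a commutative unital Banach algebra $\mathfrak B$.

**Step 2: the characters.** Put

$$Z=\{v\in V:\langle v^{\otimes n},\hat Fv^{\otimes n}\rangle\le1\text{ for all $n$ and all }F\in\mathcal F_n\}.$$

This set is closed and contains the unit ball. It is bounded by property 3.

Every character of $\mathfrak B$ restricts on the polynomials to evaluation at some $v\in V$, and characters are contractive. Given $F\in\mathcal F_n$, take $\xi=\hat F^{1/2}v^{\otimes n}$ and $f(w)=\langle\xi,\hat F^{1/2}w^{\otimes n}\rangle$. Then

$$\|\xi\|^2=f(v)\le\|f\|\le\|\xi\| ,$$

so $v\in Z$. By Gelfand's theorem [28, Theorems 10.13 and 11.9], $\lim_m\|f^m\|^{1/m}$ is the largest modulus that a character takes on $f$. Thus every polynomial satisfies

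$$\lim_m\|f^m\|^{1/m}\le\max_{v\in Z}|f(v)|. \tag{12}$$

Let $0\ne v=(v_y)\in Z$. Put $q(y)=\|v_y\|^2/\|v\|^2$, and let $\rho_y$ be the marginal of $v_y/\|v_y\|$ on the first factor, chosen arbitrarily if $v_y=0$. Then

$$\langle v^{\otimes n},\hat Fv^{\otimes n}\rangle=\|v\|^{2n}\sum_{y^n}q^n(y^n)\operatorname{tr}\big(F_{y^n}\,\rho_{y_1}\otimes\dots\otimes\rho_{y_n}\big).$$

Since $v\in Z$, this gives $\log\|v\|^2\le e(q,\boldsymbol\rho)$. Therefore

$$\prod_{y:\,Q(y)>0}\|v_y\|^{2Q(y)}=\|v\|^2\,2^{-H(Q)-D(Q\|q)}\le2^{G(Q)-H(Q)}. \tag{13}$$

The bound on the product also holds for $v=0$.

**Step 3: products of linear forms.** Let $U$ be the compact set of tuples $u=(u_y)$ of unit vectors $u_y\in V_y$. With $n_y=nQ_n(y)$, put

$$f_{u,n}(v)=\prod_y\langle u_y,v_y\rangle^{n_y},\qquad\kappa_n=\max_{u\in U}\|f_{u,n}\|.$$

We claim that

$$\limsup_n\frac2n\log\kappa_n\le G(Q)-H(Q). \tag{14}$$

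Fix $k>|\mathbf Y|$ and set

$$k_y=\lfloor kQ(y)\rfloor,\qquad h_u(v)=\prod_y\langle u_y,v_y\rangle^{k_y},\qquad z_k=\max_{v\in Z}\prod_y\|v_y\|^{k_y}>0 .$$

Factors with exponent zero are equal to one. By (12), each $u$ has an integer $m_u$ with $\|h_u^{m_u}\|<(2z_k)^{m_u}$. Polynomials of a fixed degree form a finite-dimensional space, so the same inequality, with the same $m_u$, holds in a neighbourhood of $u$. Cover $U$ by finitely many such neighbourhoods. Division with remainder, submultiplicativity and (11) then give a constant $C_k$ with

$$\|h_u^m\|\le C_k(2z_k)^m\qquad\text{for all $u\in U$ and }m\ge1 .$$

Choose $m=\lfloor(1-1/k)n/k\rfloor$. For large $n$ we have $mk_y\le n_y$ for all $y$. Hence $f_{u,n}$ is the product of $h_u^m$ and at most $(|\mathbf Y|+1)n/k+k$ of the linear forms $\langle u_y,\cdot\rangle$. By (11),

$$\limsup_n\frac2n\log\kappa_n\le\Big(1-\frac1k\Big)\frac2k\log(2z_k)+\frac{|\mathbf Y|+1}k\log\frac1\beta .$$

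Now let $k\to\infty$. Any sequence of maximizers in the definition of $z_k$ has a convergent subsequence in $Z$. Also $k_y/k\to Q(y)$, and $k_y=0$ whenever $Q(y)=0$. So (13) implies $\limsup_kz_k^{2/k}\le2^{G(Q)-H(Q)}$. This proves (14).

**Step 4: the worst state.** Let $\sigma=(\sigma_{y^n})_{y^n\in[Q_n]}$ range over collections of positive operators on $\mathcal J^{\otimes n}$ with total trace one. This set is compact and convex, and $\mathcal F_n$ is convex. By the minimax theorem,

$$a_n(Q_n)=\min_\sigma\sup_{F\in\mathcal F_n}\sum_{y^n\in[Q_n]}\operatorname{tr}(\sigma_{y^n}F_{y^n}).$$

The supremum is a convex function of $\sigma$, and it is permutation invariant by property 2. We may therefore choose a minimizer with $\sigma_{\pi y^n}=\pi\sigma_{y^n}\pi^*$.

Let $\gamma=\sum_ie_i\otimes e_i$ for an orthonormal basis $(e_i)$ of $\mathcal J$, and put

$$\psi=\bigoplus_{y^n\in[Q_n]}(\sigma_{y^n}^{1/2}\otimes1)\gamma^{\otimes n}\in V^{\otimes n}.$$

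This is a symmetric unit vector, and $\sup_F\langle\psi,\hat F\psi\rangle=a_n(Q_n)$.

Order $\mathbf Y$ and write $\varphi_u=\bigotimes_yu_y^{\otimes n_y}$, so that $f_{u,n}(v)=\langle\varphi_u,v^{\otimes n}\rangle$. The vectors $v^{\otimes n}$ span the symmetric subspace. Every representation (10) of $f_{u,n}$ therefore yields

$$\langle\varphi_u,\psi\rangle=\sum_j\langle\xi_j,\hat F_j^{1/2}\psi\rangle .$$

By the Cauchy–Schwarz inequality,

$$|\langle\varphi_u,\psi\rangle|^2\le\kappa_n^2\,a_n(Q_n)\qquad(u\in U). \tag{15}$$

Only the component of $\psi$ at the sorted word of type $Q_n$ contributes to the left side. This component has squared norm $1/|[Q_n]|$ and lies in $\bigotimes_y\operatorname{Sym}^{n_y}(V_y)$, a space of dimension at most $(n+1)^{\dim V}$. For independent uniformly distributed $u_y$, the mean of $|\varphi_u\rangle\langle\varphi_u|$ is the maximally mixed state on that space. Averaging (15) gives

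$$a_n(Q_n)\ge\kappa_n^{-2}\,2^{-nH(Q_n)}(n+1)^{-\dim V}.$$

Together with (14), this proves the theorem. ∎

### 6.2 The average error criterion

*Proof of Theorem 1.* Fix $N\in\mathfrak I$ and let $\mathbf Y$ have one element. Let $\mathcal F_n$ consist of the operators $\mathbb E\,N[\omega,T]$ for all $n$-ensembles. These sets are convex and have properties 1–3 with $\beta=2^{-R}$. Here $a_n=b_n(N)$. Every code gives an ensemble, so (2) shows that the memoryless exponent at a state $\rho$ is at most $E(R,N_\rho)$. Theorem 4 gives

$$\limsup_n-\frac1n\log b_n(N)\le\max_\rho E(R,N_\rho)\le E^* .$$

Thus (8) holds, and Lemma 4 completes the proof. ∎

**Remark 1.** A symmetrizable AVcqC has deterministic capacity zero [4]. This is consistent with Theorem 1, since exponent zero does not require the success probability to tend to one. By (7), shared randomness can raise the success probability by at most a polynomial factor.

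**Remark 2.** For quantum inputs, Theorem 1 reduces the problem to memoryless channels, but it does not make their exponent single-letter. For the strong converse of general memoryless quantum channels we refer to [14].

With entanglement assistance the answer is single-letter for quantum inputs as well. Here sender and receiver may share any finite-dimensional state that is uncorrelated with the jammer. Put

$$I_\alpha(\Phi)=\max_\psi\inf_\sigma D_\alpha\big((\mathrm{id}\otimes\Phi)(\psi)\,\big\|\,\psi_{\mathrm{ref}}\otimes\sigma\big).$$

The maximum is over pure states of the input and a reference system, and the reference is restricted to the support of its marginal $\psi_{\mathrm{ref}}$. Li and Yao [22] showed that the assisted strong converse exponent of $\Phi$ is $\sup_{\alpha>1}\frac{\alpha-1}\alpha(R-I_\alpha(\Phi))$.

**Corollary 2.** *For quantum inputs and every family $\mathfrak I$, the optimal average success probability of entanglement-assisted codes with $M_n$ messages has exponent*

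$$\sup_{\alpha>1}\frac{\alpha-1}\alpha\Big(R-\inf_{\Phi\in\mathcal M(\mathfrak I)}I_\alpha(\Phi)\Big).$$

*Proof.* Memoryless jamming gives the converse. For fixed $N$, let $\mathcal F_n$ consist of the operators on $\mathcal J^{\otimes n}$ that represent the average success probabilities of assisted codes with $M_n$ messages. Shared entanglement provides shared randomness, so $\mathcal F_n$ is convex. A product of codes of lengths $n$ and $m$ has at least $M_{n+m}$ messages. Keeping a uniformly random subset of $M_{n+m}$ of them leaves the operator unchanged, which gives property 1. Property 2 is clear, and guessing gives property 3.

Apply Theorem 4 and the result of [22]. The covering argument of Lemma 4 gives finitely many code sequences such that, on each member of $\mathfrak I$, one of them attains the claimed exponent up to $\delta$, with uniform constants. Choosing one at random costs a constant factor. ∎

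### 6.3 The maximal error criterion

*Proof of Theorem 2.* Write $E_p=\sup_{W\in\mathcal M'(\mathfrak I)}E(R,p,W)$.

We first show that $E_p$ is continuous in $p$. Let $d=\dim\mathcal H$, $\eta\in(0,1)$ and $\sigma'=(1-\eta)\sigma+\eta/d$. Then

$$0\le D_\alpha(W(x)\|\sigma')\le\min\big\{D_\alpha(W(x)\|\sigma)-\log(1-\eta),\ \log(d/\eta)\big\}.$$

Hence, uniformly in $\alpha$ and $W$,

$$|\chi_\alpha(p,W)-\chi_\alpha(p',W)|\le-\log(1-\eta)+\|p-p'\|_1\log(d/\eta).$$

So $E_p$ is continuous and attains its minimum. Since $E(R,p,W)=0$ exactly when $R\le\chi(p,W)$, the assertion about the threshold follows from the formula for the exponent.

**Converse.** Let $\mathcal C$ be an $(n,M_n)$-code. At least $2^{nR}(n+1)^{-|\mathbf X|}$ of its codewords have a common type $p$. Under the maximal error criterion the jammer may answer the codeword $x^n$ with $\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. Each message therefore has success probability at least $s(\mathcal C,\mathfrak I)$ on every $W\in\mathcal M'(\mathfrak I)$. Applying (3) to the subcode gives

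$$s(\mathcal C,\mathfrak I)\le(n+1)^{|\mathbf X|}2^{-nE_p}.$$

**Direct part.** Fix $p$ and remove the letters outside its support. Define

$$\mathcal U_n=\Big\{T:0\le T\le1,\ \frac1{n!}\sum_\pi\pi T\pi^*\le2^{-nR}\Big\}.$$

These sets of operators on $\mathcal H^{\otimes n}$ are convex and permutation invariant, and they contain $2^{-nR}$. They are also closed under tensor products: average first over the permutations within each factor, and then over all permutations.

Fix $N\in\mathfrak I$ and take $\mathbf Y=\mathbf X$. Let $\mathcal F_n$ consist of the arrays $(N[x^n,T_{x^n}])_{x^n}$ with arbitrary $T_{x^n}\in\mathcal U_n$. These sets are convex and have properties 1–3. We claim that

$$e(q,\boldsymbol\rho)\le D(p\|q)+E(R,p,W),\qquad\text{where }W(x)=N(|x\rangle\langle x|\otimes\rho_x). \tag{16}$$

We may assume that $q$ has full support. Take the codes $(x_m^n,D_m)_{m\le M'_n}$ of Theorem A(b) for $W$ and $p$. For $x^n\in[p_n]$, choose permutations with $\pi_mx_m^n=x^n$ and set

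$$T_{x^n}=\frac{\theta_n}{M_n'}\sum_m\pi_mD_m\pi_m^*,\qquad\theta_n=\min\{1,M_n'2^{-nR}\}=2^{-o(n)}.$$

Set $T_{x^n}=0$ for all other words. Since $\sum_mD_m\le1$, these operators lie in $\mathcal U_n$. For $x^n\in[p_n]$ they satisfy $\operatorname{tr}(T_{x^n}W^{\otimes n}(x^n))=\theta_ns_n$. Hence

$$e(q,\boldsymbol\rho)\le-\tfrac1n\log\big(q^n([p_n])\,\theta_ns_n\big).$$

Letting $n\to\infty$ and then $\delta\to0$ proves (16). In particular, $G(p)\le E_p$.

Now fix any sequence of types $Q_n\to p$, and let $\delta\in(0,1)$. By Theorem 4 there are a length $k$, a word $w\in[Q_k]$ and $T\in\mathcal U_k$ with

$$\lambda_{\min}(N[w,T])>2^{-k(E_p+\delta)},\qquad(1-\delta)Q_k(x)<p(x)\quad\text{for all }x .$$

The first inequality persists in a neighbourhood of $N$. Cover $\mathfrak I$ by finitely many such neighbourhoods, with data $(k_j,w_j,T_j)$, $j=1,\dots,r$.

For large $n$, fix one word $x^n\in[Q_n]$. For each $j$, its positions can be rearranged into $\lfloor(1-\delta)n/k_j\rfloor$ copies of $w_j$ and at most $\delta n+k_j$ further letters. Place $T_j$ on each copy and $2^{-R}$ on each further letter. This gives $T^{(j)}\in\mathcal U_n$ such that

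$$N[x^n,T^{(j)}]\ge2^{-n(E_p+\delta+\delta R)-k_jR}$$

for all $N$ in the $j$th neighbourhood. The average $\overline T=\frac1r\sum_jT^{(j)}$ lies in $\mathcal U_n$. For a constant $c_\delta>0$ it satisfies

$$N[x^n,\overline T]\ge c_\delta\,2^{-n(E_p+\delta+\delta R)}\quad\text{for all }N\in\mathfrak I .$$

Draw $M_n$ independent uniform permutations $\pi_m$. By Lemma 2, some realization satisfies

$$\sum_m\pi_m\overline T\pi_m^*\le L:=5+n\ln d .$$

Then $(\pi_mx^n,\ \pi_m\overline T\pi_m^*/L)_m$ is a deterministic $(n,M_n)$-code. For each message, the operator on the jammer's system is unitarily equivalent to $N[x^n,\overline T]/L$. Therefore

$$\limsup_n-\tfrac1n\log S^d_n(R,\mathfrak I)\le E_p+\delta+\delta R .$$

Let $\delta\to0$ and minimize over $p$. ∎

### 6.4 Constrained jammers

*Proof of Theorem 3.* Call $Q\in\mathfrak P(\mathbf S)$ admissible if $\sum_sQ(s)g(s)\le\Lambda$.

**Converse.** Let $Q$ be admissible and $D(Q\|q)<\infty$. Round each $nQ(s)$ down, and assign the remainder to a cheapest letter in the support of $Q$. This gives admissible types $Q_n$ with $D(Q_n\|q)\to D(Q\|q)$.

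Suppose that a random $(n,M_n)$-code has average success probability at least $\tau$ for every permitted state sequence. Averaging over $q^n$ and using (2), we obtain

$$\tau\,q^n([Q_n])\le2^{-nE(R,A_q)} .$$

So the exponent is at least $E(R,A_q)-D(Q\|q)$.

**Direct part.** In Theorem 4 take $\mathbf Y=\mathbf S$ and a trivial quantum system. Let $\mathcal F_n$ consist of the arrays

$$F_{s^n}=\mathbb E\operatorname{tr}\big(T\,(A_{s_1}\otimes\dots\otimes A_{s_n})(\omega)\big)$$

for all $n$-ensembles. Convexity and properties 1–3 hold as before, and the memoryless exponent at $q$ is at most $E(R,A_q)$.

Symmetrizing an ensemble does not decrease its minimum over a type class. Regard $\{A_s\}$ as a jammed channel with jammer space $\mathbb C^{\mathbf S}$, and take diagonal entries in (5). For large $n$, the code $\mathcal C_n$ then has average success probability at least $n^{-c}a_n(Q')$ on every state sequence of type $Q'$.

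Let $Q_n$ minimize $a_n$ among the admissible types of length $n$. Pass to a subsequence that realizes $\limsup-\frac1n\log a_n(Q_n)$ and on which $Q_n$ converges. The limit $Q$ is admissible, and Theorem 4 bounds the limit superior by $\sup_q[E(R,A_q)-D(Q\|q)]$. This matches the converse. ∎

**Remark 3.** The relative entropy term cannot be removed by restricting $q$ to admissible distributions. Let state $0$ transmit a bit perfectly and let state $1$ erase it, with $g(s)=s$ and $0<\Lambda<1$. Take $R=1-\Lambda+\varepsilon$ with $0<\varepsilon<\Lambda$.

Erasing $\lfloor\Lambda n\rfloor$ fixed positions leaves $2^{n-\lfloor\Lambda n\rfloor}$ possible outputs. The exponent in Theorem 3 is therefore at least $\varepsilon$. On a memoryless erasure channel, a random code succeeds with high probability whenever the fraction of erasures stays below $\Lambda-\varepsilon$ by a fixed margin. If the erasure probability is at most $\Lambda$, the exponent is thus at most the binary relative entropy $D(\Lambda-\varepsilon\|\Lambda)=O(\varepsilon^2)$. For small $\varepsilon$, the constrained jammer achieves a strictly larger exponent than every admissible memoryless strategy.
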